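# Exact Dynamics and Learnability of Online ICA with Extensively Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) is normally used to learn a whole basis, but its exact high-dimensional theory keeps the number of components fixed. We determine the dynamics of orthogonalized online ICA when this number is proportional to the dimension. The limit is a closed hierarchy for the noncommutative moments of the overlap matrix, and it allows heterogeneous sources and competing initializations. For square ICA with identically distributed sources and symmetric orthogonalization, the hierarchy reduces to one explicit equation for the spectrum of the overlap matrix. This equation increases a free-entropy functional, and every trajectory approaches the Gross–Witten–Wadia family of eigenvalue laws. We obtain a sharp *learnability boundary*, above which even a perfect initialization is forgotten. We also show that two *decoupled* initializations with identical limiting overlaps can have opposite outcomes.

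## 1 Introduction

ICA separates a linear mixture into independent non-Gaussian sources [2, 3]. For whitened data the unknown is an orthogonal matrix, and a standard online method alternates a stochastic gradient step with orthogonalization. In the classical problem there are as many sources as dimensions.

Exact theories describe a different regime. They follow one component [7] or finitely many [1, 5, 6] as the dimension $n$ diverges. In particular, Genç, Demir and Doğan [1] derive ODEs for the overlaps between $p$ estimates and $p$ sources. They identify a decoupled regime, a competition regime and a learnability boundary. This leaves a basic question: *what are the dynamics, and where is the boundary, when $p$ is proportional to $n$?*

Three things change at this scale. There are order $n^2$ overlaps, and the small ones jointly affect the large ones. A single sample moves the estimates by order one in operator norm, so orthogonalization cannot be expanded to second order. Finally, the data are not Gaussian and the algorithm is not rotation invariant.

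Our approach is to track every polynomial in the blocks of the overlap matrix. We prove that each one stays close to a multiple of the identity, in a norm that sees only large entries. This is enough to close the dynamics.

Our contributions are the following.

1. We derive the **exact dynamics for every limiting ratio $p/n\in(0,1]$** under symmetric and block Gram–Schmidt orthogonalization. Row-by-row Gram–Schmidt is the limit of fine blocks (Theorems 4.1 and 4.3).
2. We **solve the square case**, with a closed spectral equation, all its steady states, and global convergence (Theorems 4.4 and 5.1).
3. We give a **sharp learnability boundary** for that case, and show that the initial overlaps do not determine the outcome (Theorems 5.2 and 5.3).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a $d\times d$ matrix $D$, let $\operatorname{tr}D=\operatorname{Tr}D/d$ and
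$$\|D\|_\diamond^2=\frac1d\sum_i\max_jD_{ij}^2 .$$
This norm satisfies
$$|\operatorname{tr}D|\le\|D\|_\diamond\le d^{-1/2}\|D\|_F,\qquad \|D\|_\diamond^4\le\frac1d\sum_{i,j}D_{ij}^4. \tag{1}$$
Constants $C$ do not depend on $n$.

## 2 Related work

**Independent component analysis.** Small-step analysis of adaptive separation in fixed dimension is classical [4]. The limits in [1, 5, 6, 7] have finitely many components, and the online guarantees in [8, 9] concern one direction. Auddy and Yuan [10] treat the full mixing matrix with batch estimators. We take the model from [1], but none of our proofs uses its results.

**High-dimensional dynamics of SGD.** The limit theorems in [11, 12] involve a fixed number of summary statistics or learned directions. Neural networks with growing but subextensive teacher rank are analyzed in [13, 14]. At extensive width, Zhou, Barbier and Goldt [15] derive early-time equations under a Gaussian closure assumption and also study late-stage refinement. Our closure is proved, and it retains the sampling noise at leading order. Splitting a nonlinearity into a linear part and uncorrelated noise is the idea of Gaussian equivalence [16]. Here it must be justified along a trained trajectory.

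**Random matrices.** The laws in Section 5 are due to Gross and Witten [17] and Wadia [18]. Free entropy is a known Lyapunov function for free diffusions [19, 20, 21]. Our limit comes from rotations through finite angles, so its monotonicity needs a different proof.

## 3 Problem setting

### 3.1 Data model

We observe independent samples
$$y_k=Uc_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,I-UU^\top),$$
where $U\in\mathbb R^{n\times p}$ has orthonormal columns and $\xi_k$ is independent of $c_k$. The $p=Kd$ sources form $K$ groups of size $d$, with $K$ fixed and
$$d/n\to\alpha\in(0,1/K].$$
The sources are independent, and those in group $a$ have law $P_a$. Each $P_a$ is symmetric, has unit variance, and has a finite exponential moment of some order.

### 3.2 Online ICA via projected SGD

The estimates are the orthonormal rows of $X_k\in\mathbb R^{p\times n}$, also arranged in $K$ groups. The update is
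$$\tilde X_k=X_k+\frac\tau n f(X_ky_k)\,y_k^\top,\qquad X_{k+1}=\operatorname{Orthogonalize}(\tilde X_k). \tag{2}$$
This is the unregularized algorithm of [1], with rows rescaled to unit length. The function $f$ acts entrywise. It is odd and smooth, and each of its derivatives has polynomial growth. We consider three schemes.

- *Symmetric* (Löwdin) orthogonalization returns $(\tilde X\tilde X^\top)^{-1/2}\tilde X$.
- *Block Gram–Schmidt* projects each group off the earlier groups and then orthogonalizes it symmetrically.
- *Gram–Schmidt* proceeds one row at a time.

If $\tilde X_k$ is rank deficient, we keep $X_k$. To make this unlikely, we assume throughout that for some $\delta\in(0,1]$,
$$1+\tau\frac pn\,\mathbb E\big[(x^\top y)f(x^\top y)\big]\ge\delta\quad\text{for all $n$ and all unit vectors }x. \tag{3}$$
Condition (3) holds for every $\tau>0$ when $f(x)=x^3$ or $\tanh x$. For $f(x)=-x^3$ and sources of negative kurtosis, it holds when $\tau<1/3$.

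## 4 Main results

Split the overlap matrix $Q=XU$ into $d\times d$ blocks $Q_{ab}$. A *word* $w$ is a product of the letters $Q_{ab}$ and $Q_{ab}^\top$, and $|w|$ is its length. A *state* $\mathsf m$ assigns a number in $[-1,1]$ to each word, such that $\mathsf m(I)=1$ and the $K\times K$ matrix $M=(\mathsf m(Q_{ab}))$ has $\|M\|\le1$. We extend states linearly. For example, $w\mapsto\operatorname{tr}w(Q)$ is a state.

An initialization, independent of the data, is *admissible* with state $\mathsf m_0$ if
$$\mathbb E\|w(Q_0)-\mathsf m_0(w)I\|_\diamond\to0\quad\text{for every word }w.$$
One example is $Q_0=M_0\otimes I_d$, which places $d$ copies of a decoupled or competing configuration of [1] side by side. More generally, take any blocks whose word traces converge and conjugate them all by one Haar orthogonal matrix. Each entry of $w(Q_0)-\operatorname{tr}w(Q_0)I$ then has fourth moment $O(d^{-2})$, so (1) gives admissibility. We call these *Haar initializations*.

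We now define the limiting vector field. Given $M$, let $c\sim\bigotimes_aP_a$ and $e\sim\mathcal N(0,I_K)$ be independent, and put $\upsilon=Mc+(I-MM^\top)^{1/2}e$. Set
$$\Lambda=\operatorname{diag}\mathbb Ef'(\upsilon),\qquad \Psi=\mathbb E\big[(f(\upsilon)-\Lambda\upsilon)c^\top\big],\qquad \Sigma=\operatorname{Cov}(f(\upsilon)-\Lambda\upsilon).$$
Let $\Gamma(M)$ be $\alpha$ times the covariance matrix of $(c,\upsilon,f(\upsilon))$.

For one sample of the actual model, write $v=Xy$ and $F=f(v)$. Split its source vector $c$, together with $v$ and $F$, into the $3K$ group vectors $Z_r\in\mathbb R^d$. Let $\Gamma=(Z_r^\top Z_s/n)_{r,s}$. We will approximate the covariance of $(c,v,F)$ by the symmetric matrix $\mathsf C$ with
$$\begin{gathered}\mathsf C^{cc}=\mathsf C^{vv}=I,\quad \mathsf C^{vc}=Q,\quad \mathsf C^{Fc}=\Lambda Q+\Psi,\quad \mathsf C^{Fv}=\Lambda+\Psi Q^\top,\\ \mathsf C^{FF}=\Lambda^2+\Lambda Q\Psi^\top+\Psi Q^\top\Lambda+\Sigma.\end{gathered}\tag{4}$$
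Here $K\times K$ matrices are tensored with $I_d$. Each $d\times d$ block $\mathsf C_{rs}$ is affine in the letters.

Under the first two schemes, one step $Q\to Q'$ has bounded rank. Expanding the explicit formulas of Appendix A.1 gives a finite sum
$$w(Q')-w(Q)=\sum \mathsf b\big(\Gamma,\|y\|^2/n\big)\;w_0\frac{Z_{r_1}Z_{s_1}^\top}{n}w_1\cdots\frac{Z_{r_j}Z_{s_j}^\top}{n}w_j, \tag{5}$$
with words $w_i$, scalar functions $\mathsf b$, and $1\le j\le|w|$. Summing over the same terms, define
$$\mathcal D_w(\mathsf m)=\sum \mathsf b(\Gamma(M),1)\;\mathsf m(w_0\mathsf C_{r_1s_j}w_j)\prod_{i=1}^{j-1}\alpha\,\mathsf m(w_i\mathsf C_{r_{i+1}s_i}). \tag{6}$$

**Theorem 4.1.** *Use symmetric or block Gram–Schmidt orthogonalization with an admissible initialization. There is a unique path of states starting at $\mathsf m_0$ with*
$$\frac{d}{dt}\mathsf m_t(w)=\mathcal D_w(\mathsf m_t)\quad\text{for all words }w. \tag{7}$$
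*For every word $w$ and every $T<\infty$,*
$$\mathbb E\max_{k\le nT}\big\|w(Q_k)-\mathsf m_{k/n}(w)I\big\|_\diamond\to0 .$$

*Proof.* Appendix A bounds the error in the drift linearly by the errors in slightly longer words. Appendix B solves the resulting system of inequalities. ∎

The theorem describes individual estimates. At time $t$, for all but $o(d)$ indices $i$, the $i$-th estimate of group $a$ has overlap $M_{t,ab}+o(1)$ with the $i$-th source of group $b$. Its overlaps with the sources at all other positions are $o(1)$.

**Remark 4.2.** If we formally set $\alpha=0$, only the terms with $j=1$ remain. Block Gram–Schmidt then has solutions $\mathsf m_t(w)=w(M_t)$, where $M_t$ obeys the overlap ODE of [1], with one difference. The Gaussian part of $\upsilon$ has covariance $I-MM^\top$, as in [5], while [1] keeps only its diagonal. The full matrix is needed for $\mathbb E[\upsilon\upsilon^\top]=I$.

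We next treat Gram–Schmidt itself. Cut every group, in the same way, into $L$ consecutive pieces whose sizes differ by at most one. Let $X_k^L$ be the block Gram–Schmidt iterates for these $KL$ pieces.

**Theorem 4.3.** *Let $X_k$ be the Gram–Schmidt iterates from a Haar initialization, and run $X_k^L$ with the same initialization and data. For every $T<\infty$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\max_{k\le nT}\frac1n\mathbb E\|X_k-X_k^L\|_F^2=0 .$$

*Proof.* See Appendix C. ∎

Let $d$ and $L$ run through powers of two, so that the pieces have equal size. Word traces of the subdivided initialization converge by asymptotic freeness [25]. It is invariant under conjugation of all its blocks by $O(d/L)$, and so is admissible. Hence word traces under Gram–Schmidt have deterministic limits, obtained from (7) by letting $L\to\infty$.

**Square ICA.** Now take $K=1$, $p=n$ and symmetric orthogonalization. Then $Q$ is orthogonal. Its eigenvalue distribution lies in the weakly compact set $\mathcal P$ of probability measures on the unit circle that are invariant under complex conjugation. Every $\mu\in\mathcal P$ arises from a Haar initialization. Write
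$$\hat\mu(j)=\int u^j\,d\mu(u),\qquad m=\hat\mu(1),\qquad h(z)=\int\frac{1+zu}{1-zu}\,d\mu(u)\quad(|z|<1).$$
With $\upsilon=mc+\sqrt{1-m^2}\,e$, define the following functions of $m$:
$$\begin{gathered}\psi=\mathbb E[cf(\upsilon)]-m\,\mathbb Ef'(\upsilon),\qquad \gamma=\mathbb E[\upsilon f(\upsilon)],\\ \rho^2=\mathbb Ef(\upsilon)^2-\gamma^2,\qquad \sigma^2=\rho^2-\psi^2(1-m^2),\end{gathered}$$
$$\omega=\frac{\tau}{2+\tau\gamma+\sqrt{(2+\tau\gamma)^2+\tau^2\rho^2}},\qquad A=\frac{\omega\psi(1-\omega\psi m)}{1+\omega^2\rho^2},\qquad B=\frac{\omega^2\sigma^2}{1+\omega^2\rho^2}.$$
Here $\sigma^2$ is the residual variance of $f(\upsilon)$ after linear regression on $c$ and $\upsilon$. Finally, put
$$Y(z)=\frac{h-1}{z}-z(h+1)-2m,\qquad N(z)=AY+B(h^2-1).$$

**Theorem 4.4.** *Consider square ICA with an admissible initialization of limiting spectrum $\mu_0$. In probability, the spectrum of $Q_{\lfloor nt\rfloor}$ converges to $\mu_t$, and $\|Q_{\lfloor nt\rfloor}-m_tI\|_\diamond\to0$. Here $\mu_t$ is the unique path in $\mathcal P$ starting at $\mu_0$ with*
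$$\frac{d}{dt}\sum_{j\ge1}\frac{\hat\mu_t(j)}{j}z^j=-\log\big(1+N_t(z)\big). \tag{8}$$

*Proof.* Each step is a planar rotation. Appendix D computes its effect on the characteristic polynomial. ∎

The coefficient of $z$ in (8) is
$$\dot m=2A\big(1-\hat\mu(2)\big)-4Bm. \tag{9}$$
The small off-diagonal overlaps therefore act on the diagonal ones through $\operatorname{tr}Q^2$.

**Example 4.5.** Let $\kappa_4\ne0$ and $\kappa_6$ be the source cumulants, and take $f(x)=\operatorname{sgn}(\kappa_4)x^3$. Then
$$\psi=|\kappa_4|m^3,\qquad\gamma=3\operatorname{sgn}(\kappa_4)+|\kappa_4|m^4,\qquad\sigma^2=6+9\kappa_4m^4+(\kappa_6-\kappa_4^2)m^6 .$$

## 5 Steady state analysis

This section concerns (8), so the limit $n\to\infty$ precedes $t\to\infty$. We assume that $f(c)$ is not almost surely a constant multiple of $c$, which excludes binary sources. Then $f$ is nonlinear and $B>0$ on $[-1,1]$. The ratio of signal to noise is the odd function
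$$g(m)=\frac AB=\frac{\psi\,(1/\omega-\psi m)}{\sigma^2}.$$
All proofs are in Appendix E.

### 5.1 Global convergence

For $0\le m<1$, the Gross–Witten–Wadia law $\nu_m$ has mean $m$. Its density with respect to $d\theta/2\pi$ and its coupling constant $g_\star(m)$ are as follows.

| Range | Density | $g_\star(m)$ |
|---|---|---|
| $m\le\frac12$ | $1+2m\cos\theta$ | $2m$ |
| $m>\frac12$ | $\frac{1}{2(1-m)}\sqrt{(1+\cos\theta)(\cos\theta+3-4m)_+}$ | $\frac1{2(1-m)}$ |

Let $\nu_{-m}$ be the image of $\nu_m$ under $u\mapsto-u$, and extend $g_\star$ as an odd function. Define
$$\mathcal E(\mu)=\sum_{j\ge1}\frac{\hat\mu(j)^2}{j},\qquad \mathcal F(\mu)=\int_0^mg-\mathcal E(\mu),\qquad \Phi(m)=\int_0^m(g-g_\star).$$
The quantity $-\mathcal E$ is Voiculescu's free entropy on the circle.

**Theorem 5.1.**

1. *The steady states of (8) are exactly the laws $\nu_m$ with $g(m)=g_\star(m)$.*
2. *If $\mathcal E(\mu_s)<\infty$ and $t>s$, then $\mathcal F(\mu_t)\ge\mathcal F(\mu_s)$, strictly unless $\mu_s$ is steady.*
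3. *For every $\mu_0\in\mathcal P$, all limit points of $\mu_t$ are steady states. If $g-g_\star$ vanishes on no interval, as is the case for polynomial $f$, then $\mu_t$ converges.*

No small-step approximation is involved. The score, the source law and the learning rate only select members of one family of equilibria.

### 5.2 Learnability boundary

Assume from now on that $\psi>0$ on $(0,1]$, so that the score has the correct sign. This holds in Example 4.5. Define
$$\zeta(m)=\psi m+\frac{g_\star\sigma^2}{\psi},\qquad \Theta(m)=\zeta-\frac{\rho^2}{\zeta}-2\gamma,\qquad \tau_c=\frac{4}{\min_{0<m<1}\Theta(m)}, \tag{10}$$
with $\tau_c=\infty$ if the minimum is not positive. None of these quantities depends on $\tau$.

**Theorem 5.2.** *Among learning rates satisfying (3), the following hold.*

1. *If $\tau>\tau_c$, then $\mu_t$ tends to the uniform law and $m_t\to0$ from every initial spectrum, including that of $Q_0=I$.*
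2. *If $\tau\le\tau_c$, steady states with positive overlap exist. They are the laws $\nu_m$ with $\Theta(m)=4/\tau$.*
3. *If $m_0>b\ge0$ and $\mathcal F(\mu_0)>\Phi(b)$, then $\inf_tm_t>b$. Such pairs $(\mu_0,b)$ exist whenever $\tau<\tau_c$.*
4. *Fix $\mu_0$ with $m_0>0$ and $\mathcal E(\mu_0)<\infty$. As $\tau\to0$, every limit point of $m_t$ equals*
$$1-\frac{\tau\,\sigma^2(1)}{8\,\psi(1)}+o(\tau).$$

By part 4 and Theorem 4.4, any such warm start, however weak, can be improved to any fixed accuracy on all but $o(n)$ components using $O(n)$ samples.

For the cubic score, numerical evaluation of (10) gives $\tau_c\approx0.26$ for uniform sources and $\tau_c\approx0.30$ for Laplace sources. The decoupled boundary for fixed $p$ is $\max_m 2\psi(1-m^2)/(m\,\mathbb Ef(\upsilon)^2)$, which gives about $0.059$ and $0.063$. In both examples, learning the entire basis tolerates a step size more than four times as large.

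### 5.3 Competition under decoupled initialization

For fixed $p$, a nearly diagonal $Q_0$ leads to independent scalar ODEs, so its diagonal determines the outcome [1]. Every admissible initialization of square ICA is nearly diagonal in the norm $\|\cdot\|_\diamond$, yet this conclusion fails.

**Theorem 5.3.** *Let $f$ be a polynomial. For all but finitely many $\tau<\tau_c$ satisfying (3), there are two Haar initializations with the same $m_0$ such that $m_t\to0$ for one and $m_t$ has a positive limit for the other.*

## 6 Conclusion

Online ICA has an exact deterministic limit when the number of components is proportional to the dimension. In the square case the order parameter is the spectrum of the overlap matrix, and its long-time behavior gives a sharp learnability boundary.

The explicit solution requires identically distributed sources and symmetric orthogonalization. We have not classified the steady states of the general hierarchy. Our results concern order $n$ samples, and do not address the slower escape from an uninformative initialization.

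## A Derivation of the drift

Rotate coordinates so that $U=(I_p,0)^\top$. Then $y$ has independent symmetric coordinates of unit variance, with a uniformly bounded exponential moment. The matrix $Q$ consists of the first $p$ columns of $X$. In this appendix $X$ is fixed, expectations are over one sample, and all bounds are uniform in $X$.

### A.1 The orthogonalized update

Put
$$V=(v,F)\in\mathbb R^{p\times2},\qquad J=\begin{pmatrix}0&\tau\\ \tau&\tau^2\|y\|^2/n\end{pmatrix},\qquad \varphi(x)=\frac{(1+x)^{-1/2}-1}{x}.$$
Then $\tilde X\tilde X^\top=I+VJV^\top/n$. Symmetric orthogonalization therefore gives
$$X'=\Big(I+\tfrac1nVJ\,\varphi(V^\top VJ/n)\,V^\top\Big)\tilde X .$$

For block Gram–Schmidt, let the subscripts $a$ and $<a$ select the rows of group $a$ and of the earlier groups. Set
$$G_a=V_a^\top V_a/n,\qquad G_{<a}=V_{<a}^\top V_{<a}/n,\qquad J_a=J(I+G_{<a}J)^{-1}.$$
The matrix $J_a$ is symmetric. The Schur complement for group $a$ is $I+V_aJ_aV_a^\top/n$, so
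$$X_a'=\Big(I+\tfrac1nV_aJ_a\varphi(G_aJ_a)V_a^\top\Big)\Big(\tilde X_a-\tfrac1nV_aJ_aV_{<a}^\top\tilde X_{<a}\Big). \tag{11}$$
In both cases $Q'_{ab}-Q_{ab}$ is a sum of at most $C$ terms $\mathsf b\,Z_rZ_s^\top w/n$ with $|w|\le1$. This gives (5).

We check that the coefficients are regular. Consider the compact convex set of Gram matrices with
$$\|\Gamma\|\le C,\qquad \|v\|^2/n\le1,\qquad 1+\tau v^\top F/n\ge\delta,$$
and set $\|y\|^2/n=1$. On this set $I+VJV^\top/n\succeq DD^\top$, where $D=I+\tau Fv^\top/n$ has determinant at least $\delta$. So this matrix, its principal blocks and its Schur complements are positive definite. The coefficients are therefore analytic, bounded and Lipschitz on a neighborhood of the set.

By (3), the set contains $\mathbb E\Gamma$. It also contains $\Gamma(M)$, because each $\upsilon_a$ is a limit in law, with all moments, of unit projections of $y$.

### A.2 Concentration and decorrelation

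**Lemma A.1.** *For fixed $q\ge2$, a unit vector $b$ and a matrix $D$ with $\|D\|\le1$,*
$$\|b^\top Z_r\|_{L^q}\le n^{o(1)},\qquad \|Z_r^\top DZ_s-\mathbb EZ_r^\top DZ_s\|_{L^q}\le n^{1/2+o(1)}.$$

*Proof.* Let $\xi^{(j)}$ denote a function $\xi$ of $y$ after resampling $y_j$. Theorem 2 of [24] and Jensen's inequality give
$$\|\xi-\mathbb E\xi\|_{L^q}\le C_q\Big\|\Big(\sum_j(\xi^{(j)}-\xi)^2\Big)^{1/2}\Big\|_{L^q}.$$
Stack $Z=(c,v,F)$, and let $\mathcal J$ have columns $Z^{(j)}-Z$. If resampling changes $y_j$ by $t_j$, then
$$F_i^{(j)}-F_i=f'(v_i)X_{ij}t_j+O(\Xi X_{ij}^2),$$
where $\Xi$ is a polynomial in $\max_i|v_i|$ and $\max_j|t_j|$. Every moment of $\Xi$ is $n^{o(1)}$.

The matrix $(X_{ij}^2)$ has row and column sums at most one, and hence norm at most one. Enlarging $\Xi$, we get $\|\mathcal J\|\le\Xi$. The sum of squared differences is thus at most $\Xi^2$ for a linear form, and at most $8\Xi^2\|Z\|^2+2n\Xi^4$ for a quadratic form. Finally, $\mathbb EZ=0$ by symmetry. ∎

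The next lemma uses the exact orthogonality of the rows. Put $\lambda_i=\mathbb Ef'(v_i)$ and $R_i=F_i-\lambda_iv_i$.

**Lemma A.2.** *For $i\ne k$, we have $|\mathbb ER_iR_k|\le C\sum_{j\le p}Q_{ij}^2Q_{kj}^2$.*

*Proof.* Let $a\perp b$ be the two rows, and put $\Omega=\sum_{j\le n}a_j^2b_j^2$. It suffices to prove the bound $C\Omega$ in every dimension. Indeed, writing each Gaussian coordinate as a normalized sum of many independent copies removes its contribution to $\Omega$.

For functions $f_1$ of $v_i$ and $f_2$ of $v_k$, define
$$\mathcal B(f_1,f_2)=\mathbb E[f_1f_2]-\mathbb Ef_1\,\mathbb Ef_2-\mathbb Ef_1'\,\mathbb E[v_if_2]-\mathbb Ef_2'\,\mathbb E[v_kf_1].$$
Then $\mathbb ER_iR_k=\mathcal B(f,f)$. For small $\varepsilon>0$, the function $f(x)/\cosh(\varepsilon x)$ is Schwartz. Fourier inversion writes $f$ as a mixture of exponentials $e^{sx}$ with $\operatorname{Re}s=\pm\varepsilon$, against a complex measure with all absolute moments finite. It is therefore enough to show
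$$|\mathcal B(e^{s\cdot},e^{t\cdot})|\le CS^9\Omega,\qquad S=1+|s|+|t|.$$
The left side is always at most $CS$, so we may assume $S^8\Omega\le1$.

Let $\phi_j(x)=\mathbb Ee^{xy_j}$ and $\chi_j(x)=\phi_j'(x)-x\phi_j(x)$. On $|\operatorname{Re}x|\le2\varepsilon$, the first four derivatives of $\phi_j$ are bounded. Also $|\phi_j(x)|\le e^{C(\operatorname{Re}x)^2}$ and $|\chi_j(x)|\le C|x|^2$ there. Put
$$E_j(x,x')=\phi_j(x+x')e^{-xx'}-\phi_j(x)\phi_j(x').$$
The function $E_j-x'\chi_j(x)\phi_j(x')-x\chi_j(x')\phi_j(x)$ vanishes to second order on both axes. At $(x,x')=(sa_j,tb_j)$ we have $|xx'|\le1$, so Taylor's formula in both variables gives
$$E_j=x'\chi_j(x)\phi_j(x')+x\chi_j(x')\phi_j(x)+O(S^8a_j^2b_j^2). \tag{12}$$
By Cauchy–Schwarz, $\sum_j|E_j|\le CS^4\sqrt\Omega\le C$.

Let $u_j=\phi_j(sa_j)\phi_j(tb_j)$. All products of distinct $u_j$ are bounded by $C$. Since $\sum_ja_jb_j=0$,
$$\mathbb Ee^{sv_i+tv_k}=\prod_j(u_j+E_j)=\prod_ju_j+\sum_jE_j\prod_{l\ne j}u_l+O(S^8\Omega).$$
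Insert (12) and use orthogonality again. Its first two terms sum to
$$t\,\mathbb Ee^{tv_k}\,\mathbb E[v_ke^{sv_i}]+s\,\mathbb Ee^{sv_i}\,\mathbb E[v_ie^{tv_k}].$$
These are the last two terms subtracted in $\mathcal B$. ∎

Lemma A.2 shows that $\mathbb ERR^\top$ has bounded absolute row sums. Hence
$$\|\operatorname{Cov}(v,F)\|\le C. \tag{13}$$

### A.3 The covariance

**Lemma A.3.** *Let $\|M\|\le1$ and $e_1=\max_{a,b}\|Q_{ab}-M_{ab}I\|_\diamond$. Then*
$$\|\mathbb EZ_rZ_s^\top-\mathsf C_{rs}\|_F\le C\sqrt d\,e_1,\qquad \|\mathbb E\Gamma-\Gamma(M)\|\le Ce_1+o(1).$$

*Proof.* Call two indices *aligned* if they have the same position in their groups, and let $[i]$ be the class of $i$. Let $\varepsilon_i$ be the largest absolute entry of $Q-M\otimes I$ in the rows $[i]$. Then $\sum_i\varepsilon_i^2\le Cde_1^2$.

*Aligned entries.* For a smooth $\phi$ whose derivatives have polynomial growth,
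$$\mathbb E\phi(c_{[i]},v_{[i]})=\mathbb E\phi(c,\upsilon)+O(\varepsilon_i).$$
To see this, replace the sources outside $[i]$ by Gaussians one at a time. The total Taylor remainder is at most $C\sum_{k\in[i],\,j\notin[i]}|Q_{kj}|^3\le C\varepsilon_i$. We obtain the expectation on the right with $M$ replaced by $Q_{[i],[i]}$.

That expectation is Lipschitz in $M$. Indeed, the derivatives of a Gaussian expectation in its mean and covariance are expectations of derivatives of $\phi$. This proves the claim about $\Gamma$. It also matches $\lambda_i$, and the aligned entries of $\mathbb ERc^\top$ and $\mathbb ERR^\top$, with those of $\Lambda$, $\Psi$ and $\Sigma$ up to $O(\varepsilon_i)$.

*Other entries.* Split $P=(Q_{ij}^2)$ into its aligned part $P_0$ and the remainder $P_1$. Then
$$\|P\|,\|P_0\|\le1,\qquad \|P_1\|_F^2\le\sum_i\varepsilon_i^2.$$
Taylor expansion in $y_j$ gives $\mathbb ER_iy_j=O(Q_{ij}^2)$ for $j\le p$. So the nonaligned part of $\mathbb ERc^\top$ has Frobenius norm at most $C\|P_1\|_F$. By Lemma A.2, the same holds for $\mathbb ERR^\top$, because $P_0P_0^\top$ has only aligned entries and
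$$\|PP^\top-P_0P_0^\top\|_F\le2\|P_1\|_F.$$

For $j>p$, Gaussian integration by parts gives $\mathbb ER_iy_j=0$. Thus $\mathbb ERv^\top=(\mathbb ERc^\top)Q^\top$. Substituting $F_i=\lambda_iv_i+R_i$ gives (4) with the stated error. ∎

### A.4 The drift of a word

For a state $\mathsf m$, put $e_q=\max_{|w|\le q}\|w(Q)-\mathsf m(w)I\|_\diamond$.

**Lemma A.4.** *There is a constant $C$, independent of $l$, such that for $|w|=l$,*
$$\big\|n\,\mathbb E[w(Q')-w(Q)]-\mathcal D_w(\mathsf m)I\big\|_\diamond\le l\sum_{q<l}C^{l-q}e_{q+3}+o(1).$$
*The $o(1)$ is uniform in $X$ and $\mathsf m$. Each entry of $w(Q')-w(Q)$ has $L^4$ norm at most $n^{-1+o(1)}$. Its unnormalized trace differs from its mean by $o(1)$ in probability.*

*Proof.* By Lemma A.1, the arguments of the coefficients leave the neighborhood in Appendix A.1 with probability smaller than any power of $1/n$. Words have norm at most one, so this event is negligible.

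After multiplication by $n$, a term of (5) has the form $\xi\,w_0Z_{r_1}Z_{s_j}^\top w_j$. The scalar $\xi$ is a product of coefficients and of the forms $Z_{s_i}^\top w_iZ_{r_{i+1}}/n$. Lemma A.1 and Hölder's inequality give the last two assertions.

Let $\bar\xi$ be obtained by replacing each quadratic form, including those inside the coefficients, by its mean. For unit vectors $b,b'$,
$$\mathbb E\big[|\xi-\bar\xi|\,|b^\top Z_{r_1}|\,|b'^\top Z_{s_j}|\big]\le n^{-1/2+o(1)}.$$
So the mean of the term is $\bar\xi\,w_0\,\mathbb E[Z_{r_1}Z_{s_j}^\top]\,w_j$, up to $o(1)$ in operator norm.

This product has $j$ coefficients, $j-1$ traces and one matrix factor, each bounded by $C$. Replace them in turn by their counterparts in (6). Suppose a factor contains $q$ of the original letters of $w$. After inserting $\mathsf C$, it involves words of length at most $q+3$. By Lemma A.3 and (1), replacing it costs at most $C^je_{q+3}+o(1)$. Coefficients are counted with $q=0$.

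For given $q$, there are $O(l)$ possible locations of such a factor. All $j$ updated positions lie among the other $l-q$ letters. Hence $j\le l-q$, and each location occurs in at most $C^{l-q}$ terms. Summing proves the bound. ∎

## B Formal proof of Theorem 4.1

Extend $\mathcal D_w$ to arbitrary arrays by first projecting $M$ onto $\{\|M\|\le1\}$ and clipping the other values to $[-1,1]$. Each $\mathcal D_w$ is then continuous, is bounded by $C^{|w|}$, and depends on finitely many coordinates. Euler polygons and a diagonal Arzelà–Ascoli argument give a global solution $\mathsf m_t$ of the extended system.

Since $w\mapsto\operatorname{tr}w(Q)$ is a state, the projection increases each $e_q$ by at most a factor depending on $K$. So Lemma A.4 applies to this solution.

Decompose $w(Q_k)$ into its initial value, its predictable drift and a martingale. By Lemma A.4 and Burkholder's inequality, the maximum up to step $nT$ of each martingale entry has $L^4$ norm at most $n^{-1/2+o(1)}$. By (1), the maximum of the martingale's $\diamond$-norm has fourth moment at most $n^{-1+o(1)}$.

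Define
$$\varepsilon_t(l)=\limsup_n\mathbb E\max_{k\le nt}\max_{|w|\le l}\|w(Q_k)-\mathsf m_{k/n}(w)I\|_\diamond\le2+tC^l.$$
Admissibility, Lemma A.4 and reverse Fatou give
$$\varepsilon_t(l)\le l\int_0^t\sum_{q<l}C^{l-q}\varepsilon_s(q+3)\,ds .$$
We iterate as in the abstract Cauchy–Kovalevskaya theorem [22]. The quantities $\eta_t(l)=\max_{q\le l}(2C)^{-q}\varepsilon_t(q)$ are at most $2+t$. They satisfy
$$\eta_t(l)\le C'l\int_0^t\eta_s(l+2)\,ds,\qquad C'=(2C)^3.$$
After $j$ iterations,
$$\eta_t(l)\le(2+t)\,\frac{(C't)^j\,l(l+2)\cdots(l+2j-2)}{j!}.$$
This tends to zero as $j\to\infty$ if $2C't<1$. Repeating the argument on intervals of length $1/(4C')$ gives $\varepsilon_t(l)=0$ for all $t$ and $l$.

In particular $\mathsf m_t$ is a limit of states, so it is a state and solves (7). The argument identifies any solution with the limit of the algorithm, which proves uniqueness. ∎

## C Gram–Schmidt orthogonalization

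We prove Theorem 4.3 by comparing one step of $X=X_k$ and $\hat X=X_k^L$. Hats mark quantities of the second process. Put $D=X-\hat X$, with rows $D_i$, and
$$\varepsilon=n^{-1/2}\|D\|_F+L^{-1/2}.$$

**Form of the increments.** Formula (11) holds for any ordered partition, including the partition into single rows. Expanding it gives
$$\Delta:=X'-X=\tfrac1n(by^\top-WX),\qquad b_i=V_i\beta_i,\qquad W_{ij}=\chi_{ij}V_iJ_{ij}V_j^\top .$$
Here $V_i$ is row $i$ of $V$. The mask $\chi_{ij}$ equals $1$, $\frac12$ or $0$ according as the piece of $j$ precedes, equals or follows the piece $a$ of $i$.

The coefficients $\beta_i$ and $J_{ij}$ are fixed smooth functions of $(G_{<a},G_a,\|y\|^2/n)$, and $J_{ij}$ depends on $j$ only through $\chi_{ij}$. At $G_a=0$ we have $J_{ij}=J_a$. Smoothness near the expected arguments follows from (3), as in Appendix A.1.

Freeze the coefficients at these expected arguments, and set $G_a=0$ for the single-row scheme. By Lemma A.1, this changes them by $n^{-1/2+o(1)}$ in every $L^q$. It changes $\mathbb E\|D+\Delta-\hat\Delta\|_F^2$ by $o(1)$. For the cross term, apply the linear bound of Lemma A.1 row by row, using $\|D_i\|\le2$.

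**Lipschitz bounds.** Polynomial growth of $f'$ and Hölder's inequality give $\mathbb E\|V-\hat V\|_F^2\le C\|D\|_F^2$. So the frozen coefficients of the two schemes differ by at most $C\varepsilon$.

Write $\mathcal C=\operatorname{Cov}(v,F)$. For a centered vector $Z$ and a scalar $\xi$, we have $\|\mathbb E\xi Z\|^2\le\|\operatorname{Cov}Z\|\,\mathbb E\xi^2$. With (13), this yields
$$\|\mathcal C-\hat{\mathcal C}\|_F\le C\|D\|_F,\qquad \|\mathbb E(b-\hat b)y^\top\|_F\le C\sqrt n\,\varepsilon. \tag{14}$$
The two masks differ only on pairs of distinct indices in the same piece. Let $\Pi_L$ keep the entries of $\mathcal C$ indexed by these pairs. Then
$$\|\mathbb E(W-\hat W)\|_F\le C\sqrt n\,\varepsilon+C\|\Pi_L\mathcal C\|_F .$$

**The cross term.** For the single-row scheme, $\mathbb E(W+W^\top)$ has entries $\mathbb E[V_iJ_{\max(i,j)}V_j^\top]$, and $\|J_{i+1}-J_i\|\le C/n$. Summation by parts writes this matrix as a combination of corners of the blocks of $\mathcal C$, with bounded total weight. Its norm is therefore bounded, and $|\langle D,(\mathbb EW)D\rangle|\le C\|D\|_F^2$.

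Since $WX-\hat W\hat X=WD+(W-\hat W)\hat X$, we obtain
$$|\langle D,\mathbb E(\Delta-\hat\Delta)\rangle|\le C\varepsilon^2+\tfrac Cn\|\Pi_L\mathcal C\|_F^2 .$$

**The quadratic term.** Outside a negligible event, $\|y\|^2$, $\|V\|_F^2$ and $\|\hat V\|_F^2$ are at most $Cn$. The masks differ on $O(n^2/L)$ pairs. Hence
$$n^{-2}\,\mathbb E\big[\|(b-\hat b)y^\top\|_F^2+\|W-\hat W\|_F^2\big]\le C\varepsilon^2+o(1).$$
Also,
$$\|WD\|_F^2\le C\sum_i\|V_i\|^2\Big\|\sum_j\chi_{ij}V_j^\top D_j\Big\|_F^2 .$$
By (13) and Lemma A.1, the last factor has mean at most $C\|D\|_F^2$ and fluctuations of size at most $n^{1/2+o(1)}$. Altogether, $\mathbb E\|\Delta-\hat\Delta\|_F^2\le C\varepsilon^2+o(1)$.

**Closing the estimate.** We have shown
$$\mathbb E\|D'\|_F^2\le\Big(1+\frac Cn\Big)\|D\|_F^2+\frac Cn\|\Pi_L\mathcal C(X)\|_F^2+\frac CL+o(1). \tag{15}$$
To control the $\Pi_L$ term, we use a third process $X^{L_0}$.

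The Gaussian part of the data is rotation invariant, so $\mathcal C$ and the transition law of $Q$ depend only on $Q$. The law of $Q_k^{L_0}$ is thus invariant under permutations of positions within the $L_0$ pieces, applied to all groups at once. Each row of $\mathcal C$ has bounded norm. Consequently, every entry of $\mathcal C(X_k^{L_0})$ kept by $\Pi_L$ has second moment at most $CL_0/n$. By (14),
$$\mathbb E\|\Pi_L\mathcal C(X_k)\|_F^2\le C\,\mathbb E\|X_k-X_k^{L_0}\|_F^2+CnL_0/L .$$
Let $E_L(t)=\limsup_n\max_{k\le nt}n^{-1}\mathbb E\|X_k-X_k^L\|_F^2$, which is at most $4$. Iterating (15) gives, for $t\le T$,
$$E_L(t)\le C_T\int_0^tE_{L_0}(s)\,ds+C_TL_0/L .$$
Let $L\to\infty$ and then $L_0\to\infty$. The function $E=\limsup_LE_L$ satisfies $E(t)\le C_T\int_0^tE$, so it vanishes. ∎

## D Derivation of the spectral equation

We prove Theorem 4.4. Every word now equals a power of $Q$, and each $\mu\in\mathcal P$ defines a state $\mathsf m$. Take an admissible sequence with this state. By Lemma A.4, $\mathcal D_w(\mathsf m)$ is the limit in probability of $\operatorname{Tr}w(Q')-\operatorname{Tr}w(Q)$. It therefore suffices to prove that, coefficientwise in $z$,
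$$\frac{\det(I-zQ')}{\det(I-zQ)}\to1+N(z). \tag{16}$$
Indeed, (7) and (8) then coincide on $\mathcal P$, and Theorem 4.1 applies.

We have $\tilde X=(I+\tau Fv^\top/n)X$. In the plane spanned by $v$ and $F$, the first factor has the matrix
$$\begin{pmatrix}1+\tau\gamma_n&0\\ \tau\rho_n&1\end{pmatrix},$$
where $(\gamma_n,\rho_n)\to(\gamma,\rho)$ in probability. By (3), with probability tending to one its polar factor is the rotation through $\arctan\big(\tau\rho_n/(2+\tau\gamma_n)\big)$. Put $F_\perp=F-\gamma v$. The half-angle formula gives
$$Q'=(I-S)^{-1}(I+S)Q,\qquad S=\frac{\omega_n}{n}(F_\perp v^\top-vF_\perp^\top),\qquad\omega_n\to\omega .$$
With $H=(I+zQ)(I-zQ)^{-1}$, it follows that
$$I-zQ'=(I-S)^{-1}(I-SH)(I-zQ).$$
Here $\det(I-S)\to1+\omega^2\rho^2$.

Gaussian integration by parts gives $\gamma=\Lambda+\psi m$ and $\Sigma=\psi^2+\sigma^2$. By (4), $\mathbb EF_\perp v^\top$ is approximated by $\psi(Q^\top-m)$, and $\mathbb EF_\perp F_\perp^\top$ by $\psi^2(Q-m)(Q^\top-m)+\sigma^2$. Since $S$ has rank at most two, Lemmas A.1 and A.3 yield
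$$\det(I-SH)\to\det\left[\begin{pmatrix}0&-1\\1&0\end{pmatrix}+\omega\int\frac{1+zu}{1-zu}\begin{pmatrix}1&\psi(\bar u-m)\\ \psi(u-m)&\psi^2|u-m|^2+\sigma^2\end{pmatrix}d\mu(u)\right]. \tag{17}$$
The integrals $P_\pm=\int\frac{1+zu}{1-zu}(u^{\pm1}-m)\,d\mu$ are
$$P_+=\frac{h-1}{z}-m(h+1),\qquad P_-=z(h+1)-m(h-1).$$
They satisfy
$$P_+-P_-=Y,\qquad P_+P_-+mh(P_++P_-)=(1-m^2)(h^2-1)+mY.$$
The right side of (17) therefore equals
$$(1-\omega\psi P_-)(1+\omega\psi P_+)+\omega^2h\big(\rho^2h-\psi^2m(P_++P_-)\big)=(1+\omega^2\rho^2)(1+N).$$
This proves (16). ∎

## E Steady state analysis

By uniqueness and compactness, (8) defines a jointly continuous semiflow $S_t$ on $\mathcal P$. We write $\langle\cdot\rangle_r$ for the average over $|z|=r$, and $\|h\|_{H^1}=\lim_{r\uparrow1}\langle|h|\rangle_r$.

We use two standard facts [26]. First, holomorphic functions on the disc with positive real part, or with bounded imaginary part, have finite radial limits almost everywhere. Second, Hardy's inequality $\sum_j|a_j|/(j+1)\le\pi\|\sum_ja_jz^j\|_{H^1}$ gives
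$$\sum_{j\ge1}\frac{|\hat\mu(j)|\,r^j}{j}\le\pi\langle|h|\rangle_r. \tag{18}$$

Put $x=(z+1/z)/2$ and $q=h+\frac g2(1/z-z)$. Completing the square gives
$$N=B\big[q^2-(gx+1)^2+g^2-2gm\big]. \tag{19}$$
On the unit circle, $x=\cos\theta$ and $q=h-ig\sin\theta$.

### E.1 Steady states

A law is steady exactly when $N\equiv0$. If $g=0$, this forces $h=1$. By the symmetry $u\mapsto-u$, we may otherwise assume $g>0$. By (19), $q$ is a holomorphic square root of
$$(gx+1)^2-g^2+2gm$$
on $x\in\mathbb C\setminus[-1,1]$, with $q\sim gx$ at infinity. Thus $h$ is continuous on the closed disc, and $\mu$ has density $\operatorname{Re}q\ge0$.

If the quadratic has a double root, then $g=2m$ and $q=1+gx$. Positivity gives $g\le1$.

Otherwise its roots $x_\pm=(-1\pm\sqrt{g^2-2gm})/g$ are branch points, so they lie in $[-1,1]$. The function $q$ is negative to the left of $x_-$, so positivity forces $x_-=-1$. This gives $g>1$, $m=1-1/(2g)$ and $x_+=1-2/g$.

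In both cases $\mu=\nu_m$ and $g=g_\star(m)$. Conversely, with $g=g_\star(m)$, these square roots define a holomorphic $h=1+2mz+\cdots$ whose boundary real part is the density of $\nu_m$. This proves Theorem 5.1(1).

We also need the classical variational property of $\nu_m$ [17, 18]. The first variation of the convex functional $\mathcal E(\mu)-g_\star(m)\hat\mu(1)$ at $\nu_m$ has angular derivative $-\operatorname{Im}q$. For $m\ge0$ and $\theta\in(0,\pi)$, this derivative is zero on the support and positive in the gap. So $\nu_m$ is a minimizer.

It follows that $g_\star(m)$ is a subgradient of $m\mapsto\mathcal E(\nu_m)$ at every point, whence $\mathcal E(\nu_m)=\int_0^mg_\star$. Therefore
$$\mathcal F(\mu)\le\Phi(m)=\mathcal F(\nu_m)\quad\text{whenever }\hat\mu(1)=m\in(-1,1). \tag{20}$$

### E.2 Monotonicity of $\mathcal F$

For $|z|<1$, the matrix in (17) has positive definite Hermitian part. Both eigenvalues have positive real part, so
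$$1+N(z)\notin(-\infty,0]\quad\text{for every }\mu\in\mathcal P. \tag{21}$$
Thus $\ell=\log(1+N)$ is the principal logarithm, and $|\operatorname{Im}\ell|<\pi$.

For $\frac12\le r<1$, define
$$\mathcal F_r=r^2\int_0^mg-\sum_{j\ge1}\frac{\hat\mu(j)^2r^{2j}}{j},\qquad \mathcal I(z)=\operatorname{Im}\ell(z)\cdot\operatorname{Im}\big(h(z)-gz\big).$$
Equation (8) and Parseval's identity give
$$\frac d{dt}\mathcal F_r(\mu_t)=2\langle\mathcal I_t\rangle_r. \tag{22}$$

**An interior bound.** Since $Y=\int\frac{1+zu}{1-zu}(u-\bar u)\,d\mu$, we have $|\operatorname{Im}Y|\le2\operatorname{Re}h$. Moreover,
$$\operatorname{Im}N=B\,(2\operatorname{Re}h\operatorname{Im}h+g\operatorname{Im}Y).$$
If $|\operatorname{Im}h|>|g|$, both factors of $\mathcal I$ therefore have the sign of $\operatorname{Im}h$. Otherwise $|\mathcal I|\le2\pi|g|$.

Suppose that $|h|\ge3\operatorname{Re}h$ and $|h|$ is large. Then $\operatorname{Re}h^2\le-\frac79|h|^2$, so $\operatorname{Re}(1+N)<0$ and $|\operatorname{Im}\ell|\ge\pi/2$. Combining these observations gives
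$$\mathcal I\ge(|h|-3\operatorname{Re}h)_+-C\qquad\text{for }\tfrac12\le|z|<1.$$
Since $\langle\operatorname{Re}h\rangle_r=1$, equations (18) and (22) imply
$$\frac d{dt}\mathcal F_r\ge2\langle|h|\rangle_r-C\ge-\frac2\pi\mathcal F_r-C', \tag{23}$$
with constants independent of $r$ and $\mu$.

**The boundary sign.** Let $|m|<1$. We claim that for almost every angle, either $\operatorname{Im}\ell\to0$ or $\mathcal I$ has a positive radial limit.

By (19), the boundary value of $1+N$ is $Bq^2+P(\cos\theta)$, where
$$P(x)=1-B-2A(x+m)+Bg^2(1-x^2).$$
This polynomial is concave, and
$$P(\pm1)=\frac{\big(1-\omega\psi(m\pm1)\big)^2}{1+\omega^2\rho^2}.$$
Hence $P\ge0$ on $[-1,1]$.

Fix an angle at which $h$ and $\ell$ have finite limits, so that the limit of $1+N$ is nonzero. If this limit is not a negative real number, then $\operatorname{Im}\ell$ has the sign of $\operatorname{Re}q\operatorname{Im}q$. The claim follows, because $\operatorname{Re}q\ge0$ and the second factor of $\mathcal I$ tends to $\operatorname{Im}q$.

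If the limit is negative, then $P\ge0$ forces $\operatorname{Im}q\ne0$. Consider
$$h^\varepsilon=(1-\varepsilon)h+\varepsilon\,\frac{1+mz}{1-mz}.$$
This is the transform of a law in $\mathcal P$ with the same mean. On a small rectangle $0\le\varepsilon\le\varepsilon_0$, $r_0\le r<1$, the corresponding $1+N^\varepsilon$ has negative real part. By (21), its imaginary part has constant sign there.

For small $\varepsilon>0$, the boundary value of $\operatorname{Re}h^\varepsilon$ is positive, so this sign is that of $\operatorname{Im}q$. Therefore $\operatorname{Im}\ell\to\pi\operatorname{sgn}(\operatorname{Im}q)$, which proves the claim.

**Passing to the boundary.** Suppose $\mathcal E(\mu_s)<\infty$. Integrating (23) and letting $r\uparrow1$ gives
$$2\int_s^t\|h_u\|_{H^1}\,du\le\mathcal F(\mu_t)-\mathcal F(\mu_s)+C(t-s)<\infty. \tag{24}$$
In particular $|m_u|<1$ for almost every $u$.

Since $\mathcal I\ge-C$, Fatou's lemma in (22) bounds $\mathcal F(\mu_t)-\mathcal F(\mu_s)$ below by twice the time integral of the boundary average of $\mathcal I$. This is nonnegative. If it is zero, then for almost every $u$ the bounded harmonic function $\operatorname{Im}\ell_u$ has zero boundary values. As $\ell_u(0)=0$, we get $\ell_u\equiv0$, so $\mu_s$ is steady. This proves Theorem 5.1(2).

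### E.3 Global convergence

Let $\mathcal L$ be the set of limit points of a trajectory. It is compact, connected and forward invariant. For each $r$, inequality (23) gives $\liminf_t\mathcal F_r(\mu_t)\ge-C$. Each $\mathcal F_r$ is continuous, so $\mathcal E\le C$ on $\mathcal L$. By (24), trajectories starting in $\mathcal L$ satisfy
$$\int_0^1\|h_t\|_{H^1}\,dt\le C. \tag{25}$$

We first show that $\mathcal W(\mu)=\int_0^1\mathcal F(S_t\mu)\,dt$ is continuous on $\mathcal L$. Suppose $\|h\|_{H^1}\le R$. The mean value property for $h\log h$ gives
$$\langle\operatorname{Re}h\,\log|h|\rangle_r=\langle\operatorname{Im}h\,\arg h\rangle_r\le\pi R/2 .$$
So $\mu$ has a density $\mathsf p$ with $\langle\mathsf p\log^+\mathsf p\rangle_1\le CR$. Cutting this density at height $\sqrt J$ writes
$$\hat\mu(j)=b_j+O(R/\log J),\qquad \sum_jb_j^2\le\sqrt J.$$
By Cauchy–Schwarz and (18),
$$\sum_{j>J}\frac{\hat\mu(j)^2}{j}\le J^{-1/4}+\frac{CR^2}{\log J}.$$
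By (25), the times in $[0,1]$ with $\|h_t\|_{H^1}>R$ have measure at most $C/R$, and $\mathcal E\le C$ at those times. The series for $\int_0^1\mathcal E(S_t\mu)\,dt$ therefore converges uniformly on $\mathcal L$. This proves continuity.

We finish with a standard Lyapunov argument (compare [23]). By Appendix E.2, $\mathcal W(S_t\mu)>\mathcal W(\mu)$ for $t\ge1$, unless $\mu$ is steady. At steady states, $\mathcal W$ takes critical values of the $C^1$ function $\Phi$. These form a null set by Sard's theorem.

Suppose $\mathcal W$ is not constant on $\mathcal L$. Choose $b$ strictly between its minimum and maximum, and not a critical value of $\Phi$. Extend $\mathcal W$ continuously to $\mathcal P$. For $\mu\in\mathcal L$,
$$\mathcal W(\mu)\ge b\quad\Longrightarrow\quad\mathcal W(S_t\mu)>b\ \text{ for all }t\in[1,2].$$
By compactness, this implication also holds in a neighborhood of $\mathcal L$. The trajectory eventually stays in that neighborhood, and it visits $\{\mathcal W\ge b\}$ at arbitrarily late times. It must then remain in this set, which contradicts $\min_{\mathcal L}\mathcal W<b$.

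Thus $\mathcal W$ is constant on $\mathcal L$, and every point of $\mathcal L$ is steady. If $g-g_\star$ vanishes on no interval, connectedness makes $\mathcal L$ a single point.

Finally, Taylor expansion in $mc$ and symmetry of $c$ give $\psi=O(m^3)$. For polynomial $f$, the function $g$ is analytic near $[0,1]$, and neither $g-2m$ nor $2(1-m)g-1$ vanishes identically. So $g-g_\star$ has finitely many zeros. This proves Theorem 5.1(3). ∎

### E.4 Learnability boundary

On $(0,1)$, the function $g-g_\star$ has the sign of $1/\omega-\zeta$. The map $u\mapsto u-\rho^2/u$ is increasing on $(0,\infty)$, and
$$1/\omega-\rho^2\omega=4/\tau+2\gamma.$$
Hence $g-g_\star$ has the sign of $4/\tau-\Theta$. Also, $\Theta\to\infty$ at both endpoints, since $\psi=O(m^3)$ at zero and $g_\star\to\infty$ at one. Parts 1 and 2 of Theorem 5.2 now follow from Theorem 5.1.

For part 3, monotonicity and (20) give $\Phi(m_t)\ge\mathcal F(\mu_0)>\Phi(b)$. The continuous path $m_t$ therefore avoids a neighborhood of $b$. If $\tau<\tau_c$, then $\Phi$ increases strictly on some interval $[b,m_0]\subset(0,1)$, and $\mu_0=\nu_{m_0}$ is an example.

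For part 4, note that $\tau g\to4\psi/\sigma^2$ uniformly as $\tau\to0$. For small $\tau$ we thus have $\int_{m_0/2}^{m_0}g>\mathcal E(\mu_0)$, and part 3 applies with $b=m_0/2$. Every limit point $m\ge m_0/2$ satisfies $g_\star(m)=g(m)$, which diverges as $\tau\to0$. So $m\to1$, and $1-m=1/(2g(m))$ gives the expansion. ∎

### E.5 Competition under decoupled initialization

For polynomial $f$, the function $\Theta$ is piecewise rational and has finitely many local minimum values. Exclude the learning rates for which $4/\tau$ is one of them. Then $g-g_\star$ changes sign from negative to positive at its smallest positive zero $b$.

By (20) and Theorem 5.1, a trajectory starting at $\nu_m$ with $0<m<b$ keeps $|m_t|\le m$, and hence tends to the uniform law. By Theorem 5.2(3), a trajectory starting at $\nu_m$ with $m$ slightly above $b$ has a positive limiting overlap.

Now start from
$$\mu_0=\frac{1+m}{2}\,\delta_1+\frac{1-m}{2}\,\delta_{-1}.$$
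Here $\hat\mu_0(2)=1$, so (9) gives $\dot m=-4Bm<0$ at time zero. By continuity of the semiflow, we can choose $m$ slightly above $b$, and a time $t_0$, such that $0<m_{t_0}<b$.

If this trajectory tends to the uniform law, then $\mu_0$ and $\nu_m$ are the required pair. Otherwise its overlap has a nonzero limit. That limit is positive, because (9) gives $|\dot m|\le C|m|$, so $m_t$ cannot change sign. In this case $\mu_{t_0}$ and $\nu_{m_{t_0}}$ are the required pair. This proves Theorem 5.3. ∎
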